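# The message complexity of approximate and exact averaging in anonymous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the messages needed for deterministic computation in the synchronous anonymous networks of Hendrickx, Olshevsky and Tsitsiklis. Our main result is that estimating the average of binary values within $\epsilon$, for $1/n\le\epsilon\le 1/16$, takes
$$\Theta\big(n\,(\log n)^{2/3}(\log 1/\epsilon)^{1/3}\big)$$
messages in the worst case over bounded-degree networks with at most $n$ nodes. The lower bound holds on rings whose size is a power of two, even if the nodes know this size and have unlimited memory and message length. The matching algorithm needs no global information and only one message symbol, but it uses unbounded memory. We also show that a computable function either depends only on which values are present, or requires $\Omega(n\log n)$ messages on some rings.

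## 1 Introduction

In a sensor network, a transmission is often far more expensive than a local computation or an idle time step. Once a task is known to be solvable, we would therefore like to know how many transmissions it takes. Here are three such tasks, for $n$ nodes that each hold one bit.

**(a) Majority vote:** The nodes must decide whether at least half of the bits are equal to 1.

**(b) Landslide detection:** The nodes must find the majority value whenever at least 99% of them hold it. Otherwise, any answer is acceptable.

**(c) Averaging to a given accuracy:** Every node must learn the fraction of ones, up to an error $\epsilon$.

Hendrickx, Olshevsky and Tsitsiklis [1] showed that all three tasks can be solved by deterministic, identical, anonymous nodes. In their model, a computable function can depend only on the frequencies of the initial values. Conversely, continuous functions of the frequencies can be approximated with finite memory, and the frequencies can be recovered exactly with infinite memory.

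All of these positive results are derived from exact threshold tests such as (a). It is natural to ask whether (b) and (c) really need as much communication as (a), or whether a bounded number of messages per node might be enough for them. We show that the answer lies strictly in between.

### 1.1 Goal and contribution

We determine how far the communication cost of the positive results in [1] can be reduced. The table gives the optimal number of transmissions for algorithms with infinite memory. The worst case is taken over all initial values and all networks with at most $n$ nodes and degrees bounded by a fixed $\Delta\ge2$.

| Task | Transmissions |
|---|---|
| Computing a function that depends only on which values are present | $O(n)$ |
| Estimating a continuous function $h$ of the frequencies within a fixed $\epsilon$, where $0<2\epsilon<\max h-\min h$ | $\Theta(n(\log n)^{2/3})$ |
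| Estimating the average of bits within $\epsilon$, where $1/n\le\epsilon\le1/16$ | $\Theta(n(\log n)^{2/3}(\log1/\epsilon)^{1/3})$ |
| Computing any computable function not covered by the first row | $\Theta(n\log n)$ |

The first row is elementary. The lower bounds in the other rows apply in particular to finite automata. We do not know whether finite automata can attain them.

The exponent $2/3$ has the following origin. We maintain a list of $m$ periodic inputs with decreasing averages. A correct algorithm must communicate when some two neighbors in the list are placed side by side. Mixing these two inputs makes both of them more expensive, but equalizes their averages. The averages thus undergo pairwise averaging on a path with $m$ vertices, which takes at least order $m^3\log(1/\epsilon)$ steps to bring them within $\epsilon$ of each other. A ring of size $n$ has room for order $\log n$ steps, and their cost is shared among $m$ inputs. Balancing the two counts gives the lower bound.

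### 1.2 Overview of previous work

The closest earlier results concern exact computation on synchronous anonymous rings of known size. Attiya, Snir and Warmuth [3] showed that $O(n\log n)$ messages suffice for every computable function, and that this is tight for the sum and the parity. Attiya and Mansour [4] proved that a regular language requires either $O(n)$ or $\Omega(n\log n)$ messages. They also showed that threshold languages realize the complexities from $n$ to $n\log n$. Moran and Warmuth [5] proved a gap theorem for the bit complexity of asynchronous anonymous rings. The last row of our table is a counterpart of these results for all functions computable in the model of [1].

Both anonymity and determinism are needed for our lower bounds. On a synchronous ring of known size, a leader can be elected with $O(n)$ messages if the nodes have identifiers [6], and with $O(n)$ expected messages if they can randomize [7]. The leader can then add up the values.

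Other work in related models concerns running time. The journal version [2] of [1] gives a finite-memory averaging algorithm that takes time $O(n^2)$. Di Luna and Viglietta [8] compute frequencies in linear time with unbounded memory, even in dynamic networks that are connected at every step.

We borrow several ideas. Building hard rings by iterated substitution comes from [3]. Forcing fresh communication by joining two rings goes back to Burns's argument for asynchronous election [9]. Part (a) of Lemma 3.3 is a version of the cubic bound of Paterson, Peres, Thorup, Winkler and Zwick [10, Lemma 5.10]; see also [11]. Our algorithm merges trees by levels, in the tradition of Gallager, Humblet and Spira [12], and uses the standard device of encoding a message by the time at which it is sent.

Our results differ from these works mainly in that they concern approximation. For a fixed accuracy, we know of no earlier superlinear lower bound in this setting, and of no deterministic algorithm with $o(n\log n)$ messages, even on rings of known size.

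## 2 Formal description of the model

We use the model of [1]. A *network* is a connected bidirectional graph with $n\ge2$ nodes, in which each node numbers its incident edges with private port numbers. An *algorithm* is a family $(A_d)$ of deterministic automata, and every node of degree $d$ runs $A_d$.

The state of node $i$ consists of its initial value $x_i\in X=\{0,\dots,K\}$, a memory state, an output, and one outgoing message for each port. Everything except $x_i$ is initially $\emptyset$. At each time step, all nodes simultaneously compute a new state from their current state and the messages arriving at their ports.

An algorithm *with infinite memory* has countable memory and output sets, and a finite message set. Our lower bounds place no restriction on any of these sets.

We interpret the message $\emptyset$ as silence. A *transmission* is a message other than $\emptyset$, sent over one edge, in one direction, at one time. The *cost* of an execution is its total number of transmissions.

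Let $D$ be the simplex of probability vectors on $X$, and let $p(x)\in D$ be the vector of frequencies of the values in $x\in X^n$.

- An algorithm *computes* a function $h$ on $D$ if, for every network and every $x$, all outputs are eventually equal to $h(p(x))$. By [1, Theorem 3.1], every family of functions computable with infinite memory has the form $x\mapsto h(p(x))$.
- An algorithm *estimates* a real function $h$ *within $\epsilon$* on a network if, for every $x$, every output eventually stays within $\epsilon$ of $h(p(x))$. The nodes need not agree with each other, although they do in our algorithm.

We call $h$ *support-based* if its value at a rational point $p$ depends only on the set $\{k:p_k>0\}$.

In an *oriented ring*, port 1 of every node leads left and port 2 leads right. We identify its initial values with a word, and write $w^k$ for $k$ consecutive copies of the word $w$.

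Logarithms are in base 2. For $0\le\epsilon\le1/16$, and with $\log(1/0)=\infty$, we define
$$\lambda=\min\{\log n,\ \log(1/\epsilon)\},\qquad F(n,\epsilon)=n\,(\log n)^{2/3}\lambda^{1/3}.$$

## 3 Necessary amount of communication

Throughout this section we fix an algorithm. It is convenient to run it also on two-sided infinite oriented lines. By induction on time, as in [1, Proposition 3.2], the execution on the periodic line $w^\infty$ has spatial period $|w|$ and repeats the execution on any ring $w^k$.

Let $U=(u_1,\dots,u_m)$ be a list of $m\ge2$ words of common length $\ell$. A *$U$-line* is a line divided into indexed blocks $\cdots u_{i_{-1}}u_{i_0}u_{i_1}\cdots$, where consecutive indices differ by at most one. We use the following terms.

- A *junction* of type $(i,j)$ is the boundary between a block of index $i$ and a following block of index $j\ne i$. A $U$-line is *coarse* if any two junctions are at least 8 blocks apart.
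- The two nodes next to a junction have *depth* 1 relative to it, the next two have depth 2, and so on.
- The *twin* of a node in a block of index $i$ is a node at the same position within a block of $u_i^\infty$. A node is *disturbed* at time $t$ if its state then differs from that of its twin. No node is disturbed at time 0.

For $|i-j|=1$, let $J_{ij}$ be the line $\cdots u_iu_iu_ju_j\cdots$. We first record how a disturbance travels in it.

**Lemma 3.1.** *Fix one side of the junction in $J_{ij}$, and let $\tau_d\le\infty$ be the first time at which the node of depth $d\ge2$ on that side is disturbed. Then no node of depth at least $d$ on that side is disturbed before $\tau_d$. If $\tau_d<\infty$, the message sent from depth $d-1$ to depth $d$ at time $\tau_d-1$ differs from the corresponding message of the sender's twin.*

*Proof.* Let $t\ge1$ be the first time, if there is one, at which a node of depth at least $d$ on that side is disturbed. At time $t-1$, all these nodes have the states of their twins, and so send the same messages. The only other message that any of them receives is the one from depth $d-1$ to depth $d$. This message must therefore differ, and $t=\tau_d$. ∎

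Let $\tau(U)\le\infty$ be the first time at which a node of depth $2\ell$ is disturbed in some $J_{ij}$. Until then, distant junctions do not interact.

**Lemma 3.2.** *Consider a coarse $U$-line at a time $t\le\tau(U)$. A node of depth at most $4\ell$ relative to a junction of type $(i,j)$ has the same state as the corresponding node of $J_{ij}$. All other nodes are undisturbed.*

*Proof.* The zones of depth at most $4\ell$ around different junctions are disjoint. The claim holds at time 0. Suppose that it holds at a time $t<\tau(U)$.

A node of depth less than $4\ell$ has both neighbors in its own zone, so it makes the same transition as in $J_{ij}$. Any other node and its two neighbors have depth at least $4\ell-1\ge2\ell$ relative to every junction. By Lemma 3.1 and the induction hypothesis, these three nodes are undisturbed at time $t$. The node is therefore undisturbed at time $t+1$. The same is true of the nodes of depth $4\ell$ in $J_{ij}$, which completes the induction. ∎

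We say that $U$ is *confined up to time $t$* if, in every $J_{ij}$, no node of depth greater than $\ell$ is disturbed at or before time $t$. Every list is confined up to time 0.

A *refinement* of $U$ is a list $U'$ of words of a common length, each given as a concatenation of words $u_i^8$, such that every $U'$-line is a $U$-line. Every $U'$-line is then a coarse $U$-line.

**Proposition 3.1.** *Suppose that $U$ is confined up to time $t$, and let $\tau=\tau(U)$.*

*(a) If $\tau=\infty$, every stretch $u_i^8$ of a coarse $U$-line contains a node that is never disturbed.*

*(b) If $\tau<\infty$, then $\tau>t$, and some type of junction is expensive in the following sense. At every junction of this type in a coarse $U$-line, the nodes of depth at most $3\ell$ make at least $\ell$ transmissions at times in $[t,\tau)$.*

*(c) If $\tau<\infty$, every refinement of $U$ is confined up to time $\tau$.*

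*Proof.* (a) A middle node of the stretch has depth at least $4\ell$ relative to every junction. Apply Lemmas 3.1 and 3.2.

(b) Choose $J_{ij}$ and a side of it on which $\tau_{2\ell}=\tau$. Let $\ell<d\le2\ell$. Confinement and Lemma 3.1 give $t<\tau_d\le\tau$.

At time $\tau_d-1$, compare the message from depth $d-1$ to depth $d$ with the message from depth $d+\ell-1$ to depth $d+\ell$. The two senders occupy the same position in their blocks, so their twins send the same message. By Lemma 3.1, the first sender deviates from its twin. The second has depth at least $d$ and is still undisturbed. The two messages are thus different, and at least one of them is a transmission.

Different values of $d$ involve different edges, so we obtain $\ell$ transmissions in $J_{ij}$. Lemma 3.2 carries them over to every junction of type $(i,j)$ in a coarse line.

(c) By Lemma 3.2, the states of a node of a coarse $U$-line up to time $\tau$ are determined by its position in its block, the index of that block, and the indices of the four blocks on each side. The words of a refinement have length $\ell'\ge8\ell$. In a single-junction line of the refinement, a node of depth greater than $\ell'$ shares all these data with its twin. ∎

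We will repeatedly mix the two words that meet at an expensive junction. The algorithm decides which pair this is, so we need a bound that holds for every order of mixing.

An *averaging step at $i$* replaces the entries $a_i$ and $a_{i+1}$ of a vector $a\in\mathbb R^m$ by their mean. It preserves the sum of the entries and keeps a nonincreasing vector nonincreasing. Let $e^j$ be the vector of $j$ ones followed by $m-j$ zeros.

**Lemma 3.3.** *Let $m$ be even, and let $a$ be obtained from $e^{m/2}$ by at most $T$ averaging steps.*

*(a) We have $a_1-a_m\ge1-\sqrt{8T/m^3}$.*

*(b) If $m=16\mu$ and $T=r\mu^3$ for positive integers $\mu$ and $r$, then $a_1-a_m\ge2^{-r}$.*

*Proof.* Define
$$S(a)=\sum_{i=1}^{m-1}i(m-i)(a_i-a_{i+1})=\sum_{i=1}^m(m+1-2i)a_i .$$
Then $S(e^j)=j(m-j)$, and every nonincreasing vector satisfies
$$S(a)\le \frac{m^2}{4}(a_1-a_m).\tag{1}$$
A step with *gap* $g=a_i-a_{i+1}$ moves an amount $g/2$ from position $i$ to position $i+1$. It decreases $S$ by $g$, and decreases $\sum_i a_i^2$ by $g^2/2$.

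(a) The sum of squares starts at $m/2$ and stays at least $m/4$. The gaps of the steps therefore satisfy $\sum g^2\le m/2$, and the Cauchy–Schwarz inequality gives $\sum g\le\sqrt{Tm/2}$. Hence $S(a)\ge m^2/4-\sqrt{Tm/2}$, and (1) gives the claim.

(b) By (1), it suffices to show that, starting from any nonincreasing vector, a sequence of at most $\mu^3$ steps removes at most half of $S$.

A nonincreasing vector is a constant vector plus a nonnegative combination of $e^1,\dots,e^{m-1}$. A fixed sequence of steps acts linearly and fixes constant vectors, and $S$ is linear and vanishes on them. We may therefore start from some $e^j$. The symmetry $a_i\mapsto1-a_{m+1-i}$ preserves $S$, so we may also assume $j\le m/2$.

Mass only moves to the right, and the total mass is $j$. The gaps of the steps at any one position thus add up to at most $2j$. The steps at positions $i\le\mu$ decrease $S$ by at most $2j\mu$ in total.

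Entries at positions greater than $\mu$ never exceed $\sigma=j/\mu$. Consider the convex function
$$\psi(y)=\begin{cases}y^2,&0\le y\le\sigma,\\ 2\sigma y-\sigma^2,&y\ge\sigma.\end{cases}$$
The sum $\sum_i\psi(a_i)$ lies in $[0,2\sigma j]$ and never increases. A step at a position $i>\mu$ decreases it by $g^2/2$. These steps therefore satisfy $\sum g^2\le4j^2/\mu$, and hence $\sum g\le\sqrt{\mu^3\cdot4j^2/\mu}=2j\mu$.

Altogether, $S$ decreases by at most $4j\mu=jm/4\le S(e^j)/2$. ∎

For a word given as a concatenation of copies of two words $u$ and $v$, we call the fraction of the copies that are $u$ its *share*.

**Proposition 3.2.** *Let $u,v$ be words of length $\ell_0$, let $m$ be even, and let $T\ge1$. Suppose that $32^T\ell_0$ divides $n$ and that $\delta=m\,32^T\ell_0/n$ is at most $1/2$. On the oriented ring with $n$ nodes, at least one of the following holds.*

*(i) Some input has cost at least $nT/(16m)$.*

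*(ii) There are two inputs, both concatenations of copies of $u$ and $v$, such that some node under the first and some node under the second have the same state at all times. Their shares satisfy*
$$\alpha-\alpha'\ge(1-\delta)(a_1-a_m),$$
*for some vector $a$ obtained from $e^{m/2}$ by fewer than $T$ averaging steps.*

*Proof.* Let $U_0$ consist of $m/2$ copies of $u$ followed by $m/2$ copies of $v$, and let $t_0=0$. Suppose that, for some $k<T$, we have constructed a list $U_k=(u_1,\dots,u_m)$ with these properties:

- its words have length $\ell_k=32^k\ell_0$;
- it is confined up to time $t_k$;
- its vector $a$ of shares is obtained from $e^{m/2}$ by $k$ averaging steps.

Suppose first that $\tau(U_k)=\infty$. Take the word
$$u_1^8\,u_2^8\cdots u_m^8\,u_{m-1}^8\cdots u_2^8,$$
whose length is at most $16m\ell_k\le\delta n$, and append copies of $u_1$ until it has length $n$. The resulting ring has share at least $(1-\delta)a_1+\delta a_m$, and its periodic extension is a coarse $U_k$-line. By Proposition 3.1(a), one of its nodes behaves forever like a node of the ring $u_m^{n/\ell_k}$, which has share $a_m$. Thus (ii) holds.

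Otherwise, let $t_{k+1}=\tau(U_k)$, and let the expensive type be $(j,j+1)$ or $(j+1,j)$. Define $U_{k+1}$ by
$$u_j'=u_j^8\,u_{j+1}^{16}\,u_j^8,\qquad u_{j+1}'=u_{j+1}^8\,u_j^{16}\,u_{j+1}^8,\qquad u_i'=u_i^{32}\quad(i\ne j,j+1).$$
Each $u_i'$ begins and ends with $u_i^8$, so this is a refinement. By Proposition 3.1(c), it is confined up to time $t_{k+1}$. Its shares are obtained from $a$ by an averaging step at $j$.

If (ii) fails, we reach a list $U_T=(w_1,\dots,w_m)$. Each line $w_i^\infty$ is a coarse $U_k$-line for every $k<T$. We count the transmissions in one period of each of these $m$ lines.

In each substitution, every old word is used exactly 32 times in total. Hence every word of $U_{k+1}$ occurs $32^{T-k-1}$ times as a block of $w_1,\dots,w_m$. Two of the words of $U_{k+1}$ contain an expensive junction of $U_k$ in their interior. By Proposition 3.1(b), the number of transmissions at times in $[t_k,t_{k+1})$ is at least
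$$2\cdot32^{T-k-1}\ell_k=\ell_T/16 .$$
These $T$ time intervals are disjoint. Some $w_i^\infty$ therefore has at least $T\ell_T/(16m)$ transmissions per period, and the ring $w_i^{n/\ell_T}$ satisfies (i). ∎

Our main lower bound follows by choosing the parameters.

**Theorem 3.1.** *Let $n\ge2^{16}$ be a power of two, and let $0\le\epsilon\le1/16$. Suppose that an algorithm estimates the average of binary values within $\epsilon$ on the oriented ring with $n$ nodes. Then its cost is at least $2^{-15}F(n,\epsilon)$ for some input. The algorithm may depend on $n$.*

*Proof.* Set
$$\Lambda=\Big\lfloor\frac{\log n}{16}\Big\rfloor,\qquad r=\min\{\Lambda,\ \lfloor\log(1/\epsilon)\rfloor-3\},\qquad \mu=\lfloor(\Lambda/r)^{1/3}\rfloor .$$
These are positive integers, with $\Lambda\ge(\log n)/32$ and $r\ge\lambda/32$.

Apply Proposition 3.2 to the one-letter words $u=1$ and $v=0$, with $m=16\mu$ and $T=r\mu^3\le\Lambda$. Its hypotheses hold because $m\,32^T\le2^{4+6T}\le n/2$.

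In case (ii), one sequence of outputs is eventually within $\epsilon$ of both $\alpha$ and $\alpha'$, so $\alpha-\alpha'\le2\epsilon$. However, Lemma 3.3(b) gives $\alpha-\alpha'\ge2^{-r-1}>2\epsilon$. Hence (i) holds, and the cost is at least
$$\frac{nr\mu^2}{256}\ \ge\ \frac{n\,r^{1/3}\Lambda^{2/3}}{1024}\ \ge\ 2^{-15}F(n,\epsilon).\qquad∎$$

A continuous function $h$ can be estimated within $(\max h-\min h)/2$ by a constant output, at no cost. Any better accuracy already has superlinear cost.

**Theorem 3.2.** *Let $h:D\to\mathbb R$ be continuous, and let $0\le2\epsilon<\max h-\min h$. There is a constant $c>0$, depending on $h$ and $\epsilon$, such that the following holds for every sufficiently large power of two $n$. Any algorithm that estimates $h$ within $\epsilon$ on the oriented ring with $n$ nodes has cost at least $c\,n(\log n)^{2/3}$ for some input.*

*Proof.* Choose words $u,v$, whose common length $\ell_0$ is a power of two, with $h(p(u))-h(p(v))>2\epsilon$. By continuity, there is an $\eta\in(0,1/2)$ such that the values of $h$ on two concatenations of copies of $u$ and $v$ differ by more than $2\epsilon$ whenever their shares differ by at least $1-2\eta$.

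Let $T=\lfloor(\log n)/16\rfloor$, and let $m$ be the smallest positive even integer with $8T/m^3\le\eta^2$. For large $n$, Proposition 3.2 applies with $\delta\le\eta$. In case (ii), Lemma 3.3(a) would give $\alpha-\alpha'\ge(1-\eta)^2\ge1-2\eta$, contradicting the correctness of the algorithm. Hence some input costs at least $nT/(16m)$, and $m=O(T^{1/3})$. ∎

For exact computation, a list of two words is enough.

**Theorem 3.3.** *Suppose that $h$ is not support-based. There is an integer $\ell_0$, depending only on $h$, such that for every $T\ge1$, every algorithm that computes $h$ has cost at least $nT/128$ for some input on the oriented ring with $n=128^T\ell_0$ nodes.*

*Proof.* Choose rational points $q,q'\in D$ with the same support and $h(q)\ne h(q')$. The point $q(s)=q+s(q'-q)$ lies in $D$ for all $s$ in an open interval containing $[0,1]$. Repeated bisection of $[0,1]$ yields a number $s^*$ such that $h(q(s))$ is nonconstant on the rationals of every neighborhood of $s^*$.

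Call a pair $(u_1,u_2)$ of words of equal length *centered* if their frequency vectors are $q(s_1)$ and $q(s_2)$, where $s_1<s_2$ are rational and
$$\xi=\frac{s^*-s_1}{s_2-s_1}\in\Big[\frac14,\frac34\Big].$$
Let $U_0$ be any centered pair, let $\ell_0$ be the length of its words, and let $t_0=0$.

Suppose that $U_k=(u_1,u_2)$ is centered and confined up to time $t_k$. Then $\tau(U_k)$ is finite. Otherwise, by Proposition 3.1(a), every ring $u_1^{8i}u_2^{8j}$ with $i,j\ge1$ would have final output $h(q(s_1))$. This would make $h(q(s))$ constant on the rationals of $(s_1,s_2)$.

Let $t_{k+1}=\tau(U_k)$, and let $\nu\in\{4,\dots,12\}$ be an integer nearest to $16\xi$. Form two new words, each a concatenation of 16 words from $\{u_1^8,u_2^8\}$ that begins with $u_1^8u_2^8u_1^8$. Use $u_2^8$ exactly $\nu-1$ times in the first and $\nu+1$ times in the second. The resulting pair $U_{k+1}$ is centered, since its value of $\xi$ is $(16\xi-\nu+1)/2$. It is a refinement of $U_k$, and so is confined up to time $t_{k+1}$.

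Both new words contain junctions of both types in their interior. By Proposition 3.1(b), a ring made of these words has at least $1/128$ transmissions per node at times in $[t_k,t_{k+1})$. Either word of $U_T$ is such a ring for every $k<T$, and the result follows. ∎

We illustrate these results with some examples.

(a) Landslide detection has worst-case cost $\Omega(n(\log n)^{2/3})$, where the worst case is over all inputs. This follows from the proof of Theorem 3.2, with $u=1$, $v=0$ and $\eta=1/200$.

(b) In quantized consensus, every final value is within 1 of the average. By Theorem 3.2, this task has cost $\Omega(n(\log n)^{2/3})$ when $K\ge3$.

(c) Majority is not support-based. Neither is the averaging function of [1, Theorem 4.1] when $K\ge2$. Both have cost $\Omega(n\log n)$.

## 4 Reduction of general functions to the estimation of averages

The bounds of the previous section are all attained by means of the following theorem, which we prove in Section 5.

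**Theorem 4.1.** *For every $\epsilon\in[0,1/16]$ there is an algorithm with infinite memory, and with a single message symbol besides $\emptyset$, that has the following properties. On every network with $n$ nodes, maximum degree $\Delta$ and binary initial values, all nodes settle on a common output within $\epsilon$ of the average. The cost is $O(\Delta F(n,\epsilon))$. After $n^{O(1)}$ time steps there are no more transmissions or output changes. The implied constants are absolute.*

The algorithm does not know $n$ or $\Delta$. By interleaving $K+1$ copies of it, one for the indicator of each value, the nodes can estimate the whole frequency vector.

**Corollary 4.2.** *For every continuous $h:D\to\mathbb R$ and every $\epsilon>0$, some algorithm with infinite memory estimates $h$ within $\epsilon$ on every network, with a common final output, at cost $O(\Delta n(\log n)^{2/3})$. The implied constant depends on $h$ and $\epsilon$.*

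*Proof.* By uniform continuity, choose $\eta\in(0,1/16]$ such that $\|p-p'\|_\infty\le2\eta$ implies $|h(p)-h(p')|\le\epsilon$. The nodes estimate each frequency within $\eta$. By a fixed rule, they select a point $p'\in D$ nearest to the vector of estimates in the maximum norm, and output $h(p')$. ∎

**Corollary 4.3.** *Fix $K$. A support-based function can be computed by finite automata at cost $O(\Delta n)$. Every function of the frequencies can be computed with infinite memory at cost $O(\Delta n\log n)$.*

*Proof.* For the first statement, each node maintains the set of values it has heard of. It transmits this set initially and whenever the set grows, which happens at most $K$ times. For the second statement, use Theorem 4.1 with $\epsilon=0$. ∎

Together with Section 3, these results establish the table in Section 1.1. For the lower bounds, one takes the largest admissible ring size not exceeding $n$.

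They also show a limitation of the approach in [1, Corollary 4.4], which approximates a continuous $h$ by an exactly computable function $h_\epsilon$. If $2\epsilon<\max h-\min h$, no such $h_\epsilon$ is constant on the rational points of full support. By Theorem 3.3, computing it costs $\Omega(n\log n)$, however $h_\epsilon$ is chosen. To reach the optimal cost, the final output must be allowed to depend on more than the frequencies.

## 5 Proof of Theorem 4.1

We begin with a subroutine that succeeds when the network has at most $2^L$ nodes, and whose cost is controlled on larger networks as well. We then remove the need to know $L$.

### 5.1 Distributed interval shrinking

The nodes are grouped into clusters. Each cluster votes on whether its mean is high or low within a common interval. Neighboring clusters merge only when their votes differ, and once all votes agree the interval can be shortened. With a fixed voting threshold, clusters whose means are close to it could keep disagreeing at every scale. We therefore move the threshold as the clusters grow.

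The subroutine has positive integer parameters $L$, $R$ and $m$. It is started simultaneously by a set of *participating* nodes, each of degree at most $2^L$. The other nodes ignore its messages.

A *cluster* is a set of participating nodes with a rooted spanning tree. Each cluster $C$ has an interval containing the mean of its initial values. We write $a_C$ for this mean after the interval is rescaled to $[0,1]$. Initially the clusters are single nodes, with interval $[0,1]$.

The subroutine consists of $R$ *stages*. At the start of a stage, every cluster is *active*, has no label, and has *rank* $\lfloor\log|C|\rfloor$. The stage runs through *phases* $k=0,\dots,L$. Phase $k$ uses the threshold
$$\theta_k=\frac23-\frac{k\bmod m}{3m}\in\Big(\frac13,\frac23\Big],$$
and proceeds as follows.

1. Every active cluster $C$ of rank $k$ takes the label 1 if $a_C>\theta_k$, and the label 0 otherwise.
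2. There are two *periods*, first for $b=0$ and then for $b=1$. In a period, the *invaders* are the active clusters of rank $k$ and label $b$. The *targets* are the clusters of rank at most $k$ and label $1-b$. A target is *free* until it is annexed. Each invader annexes adjacent free targets, one at a time, until its size has at least doubled or no adjacent free target is left.
3. At the end of a period, an invader that has at least doubled becomes a new active cluster $C'$, with no label and with rank $\lfloor\log|C'|\rfloor>k$. Any other invader becomes, together with what it has annexed, a *passive* cluster of rank $k$ and label $b$.

At the end of the stage, clusters with at least $2^{L+1}$ nodes *withdraw* from the subroutine. Each remaining cluster keeps the upper five sixths of its interval if its label is 1, and the lower five sixths if its label is 0.

**Lemma 5.1.**

*(a) A cluster produced in phase $k$ has fewer than $2^{k+3}$ nodes. If it is active, each of the two labels was carried by at least one eighth of its nodes just before it was formed.*

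*(b) After $r$ stages, every remaining cluster has an interval of length $(5/6)^r$ that contains its mean. Adjacent remaining clusters have the same interval.*

*Proof.* (a) An active cluster of rank $j$ has fewer than $2^{j+1}$ nodes, and a passive one has fewer than $2^{j+2}$. In phase $k$, an invader has fewer than $2^{k+2}$ nodes before its last annexation, and so does the last target. If the invader doubles, then it and the annexed targets each contribute at least $2^k$ nodes.

(b) Suppose the claim holds at the start of a stage. Then only clusters with the same interval merge. After phase $k$, all active clusters have rank greater than $k$. All clusters that remain after the stage are therefore passive, and in particular have labels.

Two adjacent passive clusters have the same label. This is clear if they became passive in the same period. Otherwise, if their labels differed, the earlier one would have been a free target adjacent to the later one when the latter stopped.

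More than half of the nodes of a passive cluster come from its invader. If its label is 1, the invader had rescaled mean above $1/3$, so the cluster has rescaled mean at least $1/6$. Similarly, if its label is 0, its rescaled mean is at most $5/6$. The shortened interval thus contains the mean. ∎

**Lemma 5.2.** *A period can be implemented in a fixed number $O(8^L)$ of time steps, with messages of $O(L)$ bits. Its cost is $O(\Delta)$ times the total initial size of its invaders.*

*Proof.* Each node stores its tree ports and the size, sum, interval, status, rank and label of its cluster. Labeling, withdrawal and the transition between stages then require no messages.

Divide the period into slots of $c\,2^L$ steps, for a sufficiently large constant $c$. The root of each invader issues a token that carries the invader's initial size and its current size and sum. The token makes a depth-first tour of the tree. On first reaching a node, it *tries* each non-tree port in turn, and then proceeds to the node's children. It makes one move or one try per slot.

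A try is a request sent at the first step of the slot. Nodes that are not in a free target ignore requests. In a free target, each node records the port of the first request it receives, breaking ties by port number. It forwards this request to its parent and drops all others.

When the root of the target receives its first request, it tells all nodes of the target that they are no longer free. It also sends its size and sum back along the recorded ports, reversing the parent pointers on the way. This answer reaches exactly one token. The target's tree becomes a subtree of the node holding that token, and is included in the rest of the tour. A token that receives no answer by the end of the slot carries on.

After a try, the node at the other end is not in a free target. A completed tour therefore leaves no free target adjacent to the cluster. When the tour is complete, or as soon as the size has doubled, the token returns to the root, which broadcasts the new cluster data.

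By Lemma 5.1(a), all trees have fewer than $2^{L+3}$ nodes. Each node has at most $2^L$ ports, so $O(4^L)$ slots suffice. A target that receives a request is annexed in the same slot, and we charge its internal messages to the invader that annexes it. An invader $C$ that grows into $C'$ is then charged $O(\Delta|C'|)$ transmissions, and $|C'|<8|C|$. ∎

### 5.2 The cost of interval shrinking

A single node may belong to an invader in order $L$ phases. The next proposition shows that, for a suitable $m$, the average node does so much less often when $R$ is small compared with $L$.

**Proposition 5.1.** *On any network with $n$ nodes and maximum degree $\Delta$, and for any set of participating nodes, the cost of the subroutine is*
$$O\big(\Delta n\,(Rm^2+L/m)\big).$$

*Proof.* Fix a stage. Let $W$ be the sum of the sizes of the new active clusters formed during it. Each active cluster invades at most once, so the invaders have total initial size at most $n+W$. By Lemma 5.2, it suffices to bound $W$.

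Let $\phi(z)=\max\{-1,\min\{1,z\}\}$. With $\theta$ the current threshold, put $z_C=3m(a_C-\theta)$. Let $b_C$ be the label of $C$. If $C$ has no label, let $b_C$ be the label it would take now, namely 1 if $z_C>0$ and 0 otherwise. Define
$$g_C=-(1+b_C)\,\phi(z_C),\qquad \Phi=\sum_C|C|\,\big(g_C+144\,(3m\,a_C)^2\big).$$
For an unlabeled cluster, $g_C$ is the smaller of the two values that the labels could give. Labeling a cluster does not change $g_C$. Since $|g_C|\le2$ and $a_C\in[0,1]$, the net decrease of $\Phi$ over the stage is at most $(4+1296m^2)n$.

*Mergers.* Suppose that labeled clusters merge into $C'$. Let $w_i$, $b_i$ and $z_i$ be their relative sizes, labels and values of $z_C$. Put
$$z=z_{C'}=\sum_iw_iz_i,\qquad \bar b=\sum_iw_ib_i,\qquad \rho=\sum_iw_i|z_i-z| .$$
Per node of $C'$, the quadratic part of $\Phi$ decreases by $144\sum_iw_i(z_i-z)^2\ge144\rho^2$. Since $\phi$ is 1-Lipschitz, the change in $\Phi$ per node of $C'$ is at most
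$$(\bar b-b_{C'})\,\phi(z)+2\rho-144\rho^2.\tag{2}$$

If $C'$ is active, then $\bar b\in[1/8,7/8]$ by Lemma 5.1(a), and $b_{C'}$ is determined by the sign of $z$. Hence (2) is at most
$$-\frac{|\phi(z)|}{8}+\frac1{144}.\tag{3}$$

If $C'$ is passive, let index 0 refer to the invader. Its label $b_{C'}$ was chosen in this phase according to the sign of $z_0$, so $(\bar b-b_{C'})\phi(z_0)\le0$. Moreover, $w_0>1/2$ gives $|z-z_0|\le2\rho$. Hence (2) is at most $4\rho-144\rho^2\le1/36$. Since $C'$ is less than twice as large as the invader, all mergers of this kind together increase $\Phi$ by at most $(n+W)/18$.

*Threshold changes.* After each phase $k$, including the last, we perform a *shift*, which lowers $\theta$ by $1/(3m)$. If $m$ divides $k+1$, we follow it by a *reset* of $\theta$ to $2/3$.

A shift increases every $z_C$ by 1. It therefore decreases $g_C$ by at least $\phi(z_C+1)-\phi(z_C)\ge0$, whether or not $C$ is labeled. A reset increases $g_C$ by at most 4.

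An active cluster formed in phase $k$ has rank greater than $k$, so it still exists at the next shift. We credit the decrease at this shift to its formation. For every real $z$,
$$\frac{|\phi(z)|}{8}+\phi(z+1)-\phi(z)\ge\frac18 .$$
Indeed, the first term equals $1/8$ if $|z|\ge1$. The difference $\phi(z+1)-\phi(z)$ equals 1 if $-1\le z\le0$, and equals $1-z$ if $0\le z\le1$. By (3), the formations of active clusters and the credited shifts together change $\Phi$ by at most $-W/8+W/144$.

We bound the remaining effect of threshold changes node by node. For a node $v$, let $k_0(v)$ and $k_1(v)$ be the values of $\lfloor\log|C|\rfloor$ for its cluster at the start and at the end of the stage. The cluster of $v$ can change only in phases $k_0(v),\dots,k_1(v)$. Each of its credited shifts follows a phase $k$ with $k_0(v)\le k<k_1(v)$. The other changes to the value $g_C$ of its cluster fall into three groups.

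- The changes after the phases $k<k_0(v)$ telescope, and add up to at most 4.
- The changes after the phases $k\ge k_1(v)$ also telescope, and add up to at most 4.
- In between, the shifts cause no increase, and there are at most $1+(k_1(v)-k_0(v))/m$ resets.

*Conclusion.* Adding all the contributions, we obtain
$$-(4+1296m^2)\,n\ \le\ -\frac W8+\frac W{144}+\frac{n+W}{18}+12n+\frac4m\sum_v\big(k_1(v)-k_0(v)\big).$$
The coefficient of $W$ is $-1/16$, so
$$W=O\Big(nm^2+\frac1m\sum_v\big(k_1(v)-k_0(v)\big)\Big).$$
The value $k_1(v)$ of one stage is the value $k_0(v)$ of the next, and it never exceeds $L+2$. Summing over the $R$ stages proves the proposition. ∎

### 5.3 The averaging algorithm

The algorithm runs through *epochs* with $L=1,2,4,\dots$. In each epoch, it sets
$$R=\min\{8L+8,\ \lceil4\log(1/\epsilon)\rceil\},\qquad m=\lceil(L/R)^{1/3}\rceil .$$
The timetable depends only on $\epsilon$, so every node can follow it by counting time steps. An epoch has three parts.

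(a) The nodes that raised an *alarm* in the previous epoch start a flood. In the first epoch, all nodes do so. The flood lasts $2^L$ steps, and each node forwards it at most once. Its initiators and the nodes it reaches are *awake* for this epoch.

(b) The awake nodes of degree at most $2^L$ participate. They announce this to their neighbors, and run the subroutine afresh from their initial values.

(c) An awake node raises an alarm if it did not participate, if one of its neighbors did not participate, or if its cluster withdrew. Every other awake node updates its output. It outputs the mean of its cluster if $R=8L+8$, and the left endpoint of its interval otherwise.

*Proof of Theorem 4.1.* Consider the first epoch with $2^L\ge n$. It has $L\le2\log n$. If any node is awake in this epoch, then all nodes are awake and participate, and no cluster is large enough to withdraw. Hence no alarm is raised, and all later epochs are silent.

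Now consider the last epoch in which some node is awake. It ends without an alarm. By connectivity, all nodes participated in it, and no cluster withdrew. By Lemma 5.1(b), all clusters have the same interval, of length $(5/6)^R\le2^{-R/4}$. This interval contains the mean of every cluster, and therefore also the global average.

If $R<8L+8$, the interval has length at most $\epsilon$, and its left endpoint is a correct common output. If $R=8L+8$, it has length at most $2^{-2L-2}$. Two different fractions with denominators below $2^{L+1}$ are further apart than this. All cluster means are then equal, and every node outputs the exact average.

Since $R\le16L$, we have $Rm^2+L/m=O(L^{2/3}R^{1/3})$. The flood and the announcements cost $O(\Delta n)$. By Proposition 5.1, an epoch costs $O(\Delta nL^{2/3}R^{1/3})$. For $L\le2\log n$ we have $R=O(\lambda)$, so the geometric sum over the epochs is $O(\Delta F(n,\epsilon))$.

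It remains to reduce the message set. The messages of an epoch come from a set of size $B=2^{O(L)}$, fixed in advance. Replace each time step of the epoch by $B$ steps, and represent the $i$th possible message by sending the single symbol at the $i$th of these steps. This does not change the number of transmissions. Each epoch still lasts $2^{O(L)}$ steps, so all transmissions and output changes end within $n^{O(1)}$ steps. Each node stores finitely many integers and rational numbers, so its state set is countable. ∎

## References

[1] J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis. Distributed anonymous function computation in information fusion and multiagent systems. arXiv:0907.2949, 2009.

[2] J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis. Distributed anonymous discrete function computation. *IEEE Transactions on Automatic Control* 56, 2011. arXiv:1004.2102.

[3] H. Attiya, M. Snir and M. K. Warmuth. Computing on an anonymous ring. *Journal of the ACM* 35, 845–875, 1988.

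[4] H. Attiya and Y. Mansour. Language complexity on the synchronous anonymous ring. *Theoretical Computer Science* 53, 169–185, 1987.

[5] S. Moran and M. K. Warmuth. Gap theorems for distributed computation. *SIAM Journal on Computing* 22, 1993.

[6] G. N. Frederickson and N. A. Lynch. Electing a leader in a synchronous ring. *Journal of the ACM* 34, 1987.

[7] A. Itai and M. Rodeh. Symmetry breaking in distributed networks. *Information and Computation* 88, 1990.

[8] G. A. Di Luna and G. Viglietta. Optimal computation in anonymous dynamic networks. arXiv:2207.08061.

[9] J. E. Burns. A formal model for message passing systems. Technical Report 91, Indiana University, 1980.

[10] M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. Maximum overhang. arXiv:0707.0093, 2007.

[11] L. Florescu, Y. Peres and M. Z. Rácz. Optimal control for diffusions on graphs. arXiv:1703.09892, 2017.

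[12] R. G. Gallager, P. A. Humblet and P. M. Spira. A distributed algorithm for minimum-weight spanning trees. *ACM Transactions on Programming Languages and Systems* 5, 1983.
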